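\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\smin}{\sigma_{\min}}

\title{A Short Proof of the Sharp Reconstruction Bound\\ for Autoencoders with One Forward Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the sharp reconstruction bound of Medina and Lam for autoencoders that encode and decode with one map. Their theorem concerns orientation-preserving diffeomorphisms of $\R^d\times\R^d$, with $d\ge3$ odd and Jacobian singular values in $[m,M]$. It identifies the optimal uniform error in the reconstruction derivative as $\max\{1-M(M-m)/2,0\}$ at every depth. We obtain the lower bound from one minimization and the intermediate value theorem. For attainment, we write the extremal map as a rank-one change of a scaled reflection, which displays its singular values and its roots. The proof needs no eigenvalue-pairing lemma, inverse function theorem, global inversion, or matrix logarithm. It also locates a ball in which the error must occur.
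\end{abstract}

\section{Introduction}

A dynamical system autoencoder \cite{he2024} has a single learned map, acting on a state with an observed part and a hidden part. The input is placed in the observed part, and the map is iterated. The observed part is then erased, and the iteration is repeated in the hope of restoring the input. One map must therefore move information in both directions between the two parts.

How well can it do so if it nearly preserves distances? Medina and Lam \cite[Theorem~2]{medina2026} answered this question when both parts have the same odd dimension $d\ge3$. If the iterated map is an orientation-preserving diffeomorphism with Jacobian singular values in $[m,M]$, then the uniform distance from the reconstruction derivative to the identity is at least
\[
 \max\left\{1-\frac{M(M-m)}2,\,0\right\},
\]
and an affine map achieves this value at any given depth.

Their proof, the only earlier one known to us, has three stages. A block-matrix inequality is derived by pairing the real and the nonreal eigenvalues of an auxiliary matrix. The reconstruction, the encoder, and the decoder are then shown in turn to be global diffeomorphisms, using lower distance bounds, properness, and the inverse function theorem. Finally, an extremal matrix is analyzed through its quadratic form and characteristic polynomial, and its roots are taken from a real logarithm \cite{culver1966}.

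We replace each stage by a more elementary one. The main observation is that subtracting twice the off-diagonal part $X$ from a block matrix $R$ does not change its norm. If $\det R>0>\det X$, then the segment from $R$ to $2X$ contains a singular matrix, and Lemma~\ref{cross} gives
\[
 \|R\|=\|R-2X\|\ge\smin(R)+2\smin(X).
\]
To apply this to a nonlinear map, we need only one input whose code is zero, and we find it by minimization. No nonlinear map has to be proved injective or surjective. For attainment, a rank-one formula shows that the extremal map is a diagonal complex matrix in suitable coordinates, so its roots can be taken entry by entry. Proposition~\ref{ball} records a local bound that the same proof yields.

The theorem is due to Medina and Lam, as are the ideas of examining the Jacobian at the origin and of reversing the sign of the hidden coordinates. The extremal matrix is also theirs, up to the signs of two coordinates; what changes is its description and verification. Lemma~\ref{cross} rests on the easy half of the classical fact that $\smin$ is the distance to the singular matrices (see \cite{eckart1936}). The minimization is a finite-dimensional case of Ekeland's method for solving equations \cite{ekeland1974,ekeland2011}. These references are given for credit only, and the proofs below do not rely on them.

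\section{The sharp global bound}

Fix an odd integer $d\ge3$ and numbers $0<m\le M$. A state is a pair $(x,y)\in\R^d\times\R^d$, with $x$ observed and $y$ hidden. For a map $G=(G_1,G_2)$ of the state space to itself, the encoder, decoder, and reconstruction are
\begin{equation}\label{model}
 h(x)=G_2(x,0),\qquad g(y)=G_1(0,y),\qquad f=g\circ h.
\end{equation}
At depth $K$, the map $G$ is required to be the $K$th iterate $F^K$ of some map $F$. Vectors carry the Euclidean norm and matrices the operator norm. We write $\smin(A)=\min_{\|u\|=1}\|Au\|$ for the least singular value of a square matrix, and $e_1,\dots,e_d$ for the standard basis of $\R^d$.

Call $G$ \emph{admissible} if it is a $C^1$ diffeomorphism of $\R^{2d}$ whose Jacobian satisfies, at every point,
\begin{equation}\label{bounds}
 \det DG>0,\qquad \smin(DG)\ge m,\qquad \|DG\|\le M.
\end{equation}
Put
\[
 \beta=\min\{1,M(M-m)/2\},\qquad \delta_0=1-\beta.
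\]

\begin{lemma}\label{cross}
If $A,A'\in\R^{n\times n}$ and $\det A>0\ge\det A'$, then
\[
 \|A-A'\|\ge\smin(A)+\smin(A').
\]
\end{lemma}
\begin{proof}
By the intermediate value theorem, some matrix $Z$ on the segment from $A$ to $A'$ is singular. For a unit vector $u$ with $Zu=0$,
\[
 \|A-A'\|=\|A-Z\|+\|A'-Z\|\ge\|Au\|+\|A'u\|.\qedhere
\]
\end{proof}

\begin{theorem}[Medina and Lam]\label{global}
With $G$ ranging over the admissible maps,
\begin{equation}\label{sharp}
 \inf_G\ \sup_{x\in\R^d}\|Df(x)-I\|=\delta_0.
\end{equation}
There is a linear minimizer that has a real linear $K$th root for every $K\ge1$. In particular, the infimum has the same value, and is attained, at every depth.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $G$ be admissible, and denote the supremum in \eqref{sharp} by $\delta$. Since $\delta_0\le1$, we may assume $\delta<1$. Put $s=(1-\delta)/M$. The product $Df(x)=Dg(h(x))\,Dh(x)$ has least singular value at least $1-\delta$. Both factors are square blocks of Jacobians of $G$, so both have norm at most $M$. Hence
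\begin{equation}\label{factors}
 \smin\bigl(Dh(x)\bigr)\ge s,\qquad \smin\bigl(Dg(h(x))\bigr)\ge s.
\end{equation}

Fix $0<\varepsilon<s$. The continuous function $\|h(x)\|+\varepsilon\|x\|$ tends to infinity with $\|x\|$, so it has a minimizer $x_0$. Let $p$ solve $Dh(x_0)p=-h(x_0)$. Then $h(x_0+tp)=(1-t)h(x_0)+o(t)$, and comparing $x_0$ with $x_0+tp$ as $t\downarrow0$ gives
\[
 \|h(x_0)\|\le\varepsilon\|p\|\le\frac{\varepsilon}{s}\,\|h(x_0)\|.
\]
Thus $h(x_0)=0$.

Now consider
\[
 X(x)=\begin{pmatrix}0&Dg(h(x))\\ Dh(0)&0\end{pmatrix}.
\]
By \eqref{factors}, $\smin(X(x))\ge s$, so $\det X$ keeps its sign along the segment from $0$ to $x_0$. We have $\det Df(0)>0$, since otherwise Lemma~\ref{cross} would give $\|I-Df(0)\|\ge1$. As $d$ is odd, $\det X(0)=(-1)^d\det Df(0)<0$, and therefore $\det X(x_0)<0$.

Because $h(x_0)=0$, the matrix $X(x_0)$ is the off-diagonal part of $DG(0)$. Hence $DG(0)-2X(x_0)$ is the conjugate of $DG(0)$ by the isometry $(x,y)\mapsto(x,-y)$. Lemma~\ref{cross} now gives
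\[
 M\ge\|DG(0)\|=\|DG(0)-2X(x_0)\|\ge m+2s.
\]
This says that $\delta\ge1-M(M-m)/2$, and so $\delta\ge\delta_0$.

\medskip
\emph{Attainment.} Put $\mu=M-2\beta/M\in[m,M]$ and $\tau=\sqrt\beta/M<1$. Let
\[
 S=\diag(1,1,\tau,\dots,\tau)\in\R^{d\times d},\qquad
 W=\begin{pmatrix}\sqrt{I-S^2}&S\\ S&-\sqrt{I-S^2}\end{pmatrix}.
\]
The matrix $W$ is symmetric and orthogonal, has trace zero, and exchanges the orthonormal vectors $v=(e_1,e_2)/\sqrt2$ and $w=(e_2,e_1)/\sqrt2$. Take $G$ to be the linear map
\begin{equation}\label{extremal}
 R=W\bigl(MI-(M+\mu)vv^\top\bigr)=MW-(M+\mu)wv^\top.
\end{equation}
By the first expression, every singular value of $R$ is $M$ or $\mu$. By the second, its upper right and lower left blocks are
\[
\begin{aligned}
 MS-\tfrac12(M+\mu)e_2e_2^\top&=\diag\bigl(M,\ \beta/M,\ \sqrt\beta,\dots,\sqrt\beta\bigr),\\
 MS-\tfrac12(M+\mu)e_1e_1^\top&=\diag\bigl(\beta/M,\ M,\ \sqrt\beta,\dots,\sqrt\beta\bigr).
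\end{aligned}
\]
These blocks are $g$ and $h$. Thus $f(x)=\beta x$, and the error is $1-\beta=\delta_0$.

It remains to check orientation and find the roots. We have $Rw=Mv$ and $Rv=-\mu w$. Identifying $\sqrt\mu\,w$ with $1$ and $\sqrt M\,v$ with $i$ therefore makes $R$ act on their plane as multiplication by $i\sqrt{\mu M}$. On the orthogonal complement, $R=MW$, and $W$ still has trace zero. The eigenspaces of $R$ for $M$ and $-M$ thus each have dimension $d-1$. This number is even, so each can be identified with $\mathbb C^{(d-1)/2}$. In the resulting coordinates $\R^{2d}\cong\mathbb C^d$,
\[
 R=\diag\bigl(i\sqrt{\mu M},\ M,\dots,M,\ -M,\dots,-M\bigr).
\]
Multiplication by a nonzero complex number preserves the orientation of the plane, so $R$ is admissible. Taking a complex $K$th root of each diagonal entry gives a real linear map $F$, also orientation-preserving, with $F^K=R$.
\end{proof}

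Reversing the signs of the coordinates $x_2$ and $y_2$ turns \eqref{extremal} into the matrix used in \cite{medina2026}.

\section{A bound on a ball}

The supremum in \eqref{sharp} cannot be restricted to a ball chosen independently of $G$, because maps arbitrarily close to isometries in their singular values can be exact on that ball \cite[Theorem~4]{medina2026}. The minimization above shows that a radius proportional to $\|h(0)\|$ is enough.

\begin{proposition}\label{ball}
For every admissible $G$ and every $a>0$,
\[
 \max_{\|x\|\le a}\|Df(x)-I\|\ge\min\left\{\delta_0,\ 1-\frac{M\|h(0)\|}{a}\right\}.
\]
\end{proposition}
\begin{proof}
Let $\delta$ be the left side, and suppose $\delta<1-M\|h(0)\|/a$. With $s=(1-\delta)/M$, we can choose $\varepsilon$ so that $\|h(0)\|/a<\varepsilon<s$. A minimizer $x_0$ of $\|h(x)\|+\varepsilon\|x\|$ on $\R^d$ satisfies $\varepsilon\|x_0\|\le\|h(0)\|$, so $\|x_0\|<a$. The proof of the lower bound in Theorem~\ref{global} uses $\|Df-I\|\le\delta$ only on the segment from $0$ to $x_0$. It therefore gives $\delta\ge\delta_0$.
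\end{proof}

If $m<M$, an error of at least $\delta_0$ thus occurs within distance $2\|h(0)\|/(M-m)$ of the origin. If $M(M-m)<2$, exact reconstruction on the ball $\|x\|\le a$ forces $\|h(0)\|\ge a/M$. Unlike the estimate at the origin in \cite[Proposition~3]{medina2026}, these conclusions need no Lipschitz bound on $Dg$.

\end{document}
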